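\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eT}{\varepsilon_T}
\newcommand{\eY}{\varepsilon_Y}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle_I}
\renewcommand{\hat}{\widehat}

\title{Sharp Structure-Agnostic Minimax Risk for\\
Partial Linear Models without Boundedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the structure-agnostic minimax risk of the partial linear model
when the data need not be bounded. Two black-box learners are given, with
approximation budgets $a_\mu,a_\pi$ and stochastic budgets $s_\mu,s_\pi$.
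For bounded data, \citet{hu2026} found the optimal error $n^{-1/2}+B$, where
$B$ improves on the remainder of double machine learning, and asked how far
their assumptions can be relaxed. Let the outcome and treatment noises have
$p\ge2$ and $q>2$ conditional moments. If the nuisance functions are
restricted only through the budgets, we show that the optimal error is
\[
\frac1{\sqrt n}+B
+\min\Bigl\{a_\mu s_\pi,\ a_\mu^{1/2}s_\pi^{3/2}+s_\pi^{2-2/p}\Bigr\}
+\min\Bigl\{a_\pi s_\mu,\ a_\mu^{1/q}s_\mu^{2-2/q}\Bigr\}.
\]
The bounded rate can therefore fail by a power of $n$, even for bounded
noise, and its symmetry between the two learners is lost. If the nuisance
functions are bounded, heavy-tailed noise costs nothing, and the optimal error
is $(n\sigma)^{-1/2}+B/\sigma$ when the residual treatment variance is at
least $\sigma$. These rates are sharp up to constants when the covariate
distribution is unrestricted, and up to one logarithm when it is uniform. The
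lower bounds conceal a rare subpopulation inside a learner class. The upper
bounds use robust chaining along the Bednorz--Lata\l a decomposition of the
class.
\end{abstract}

\section{Introduction}

Debiased estimators allow the nuisance functions of a semiparametric model to
be fitted by general-purpose learners. Structure-agnostic theory asks how
accurate the target estimate can be when those learners are described only by
a few error budgets \citep{balakrishnan2026,gu2025}. The budgets are $L_2$
quantities. The known sharp rates in terms of approximation and stochastic
budgets also assume that all regression functions and noises are uniformly
bounded. We show that this second assumption shapes the rates.

We work in the partial linear model
\begin{equation}\label{eq:plm}
\begin{aligned}
Y&=\beta T+\mu(X)+\eY, &\qquad \E[\eY\mid X,T]&=0,\\
T&=\pi(X)+\eT, & \E[\eT\mid X]&=0,
\end{aligned}
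\end{equation}
and estimate $\beta$ from $2n$ independent observations. For
$f\in\{\mu,\pi\}$, a learner class approximates $f$ to within $a_f$ and has
critical radius $s_f$. Put $\delta_f=a_f+s_f$. Double machine learning (DML)
has error of order at most $n^{-1/2}+\delta_\mu\delta_\pi$
\citep{chernozhukov2018}. For bounded data, the upper bound of \citet{gu2026}
and the lower bound of \citet{hu2026} give the optimal error $n^{-1/2}+B$,
where, in an equivalent form,
\begin{equation}\label{eq:B}
B=a_\mu a_\pi+(s_\mu\wedge s_\pi)^2
+\min\{a_\mu s_\pi,s_\pi^2\}+\min\{a_\pi s_\mu,s_\mu^2\}.
\end{equation}
The gain over DML is that each cross term is capped by a squared stochastic
budget. At the end of their paper, \citet{hu2026} raise the following
question.

\begin{center}
\emph{What becomes of this rate for unbounded or heavy-tailed data,\\
nonuniform covariates and weakly identified treatments?}
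\end{center}

We answer it for noises with $p\ge2$ (outcome) and $q>2$ (treatment)
conditional moments. Three new terms appear:
\begin{equation}\label{eq:new}
\begin{gathered}
H_Y=\min\{a_\mu s_\pi,\ s_\pi^{2-2/p}\},\qquad
H_T=\min\{a_\pi s_\mu,\ a_\mu^{1/q}s_\mu^{2-2/q}\},\\
L=\min\{a_\mu s_\pi,\ a_\mu^{1/2}s_\pi^{3/2}\}.
\end{gathered}
\end{equation}
Which of them is present depends on what is assumed about the size of the
true nuisance functions:
\begin{equation}\label{eq:table}
\begin{array}{lll}
\text{Regime}&\text{Assumption}&\text{Optimal error}\\ \hline
\mathsf B\ \text{(bounded)}&\|\mu\|_\infty\vee\|\pi\|_\infty\le3&
\Phi_{\mathsf B}=(n\sigma)^{-1/2}+B/\sigma\\
\mathsf M\ \text{(moments)}&\|\mu\|_p\vee\|\pi\|_q\le3&
\Phi_{\mathsf M}=n^{-1/2}+B+H_Y+H_T\\
\mathsf F\ \text{(free)}&\text{none beyond the budgets}&
\Phi_{\mathsf F}=n^{-1/2}+B+H_Y+H_T+L
\end{array}
\end{equation}
Here $\sigma$ is a lower bound on the residual treatment variance. It may
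tend to zero in regime $\mathsf B$ and is fixed in the other two.

For example, let the treatment learner be well specified ($a_\pi=0$) and let
the outcome learner be inconsistent ($a_\mu$ a small constant). For bounded
data, root-$n$ estimation is possible exactly when $s_\pi\lesssim n^{-1/4}$.
If we delete the bound on $\|\mu\|_\infty$ and keep everything else bounded,
the condition becomes $s_\pi\lesssim n^{-1/3}$. If the outcome noise also has
only a finite variance, the optimal error is $s_\pi$ and nothing improves on
the DML rate. In the mirror situation, with $a_\mu=0$ and $a_\pi$ constant,
the condition remains $s_\mu\lesssim n^{-1/4}$ for all $p$ and $q$.

\paragraph{Notation:}
$\|\cdot\|_r$ is the $L_r$ norm under the law of $X$, and $|\cdot|_r$ is the
$\ell_r$ norm of a vector. For a set $I$ of observations,
$\ip{u}{v}=|I|^{-1}\sum_{i\in I}u_iv_i$ and $\|u\|_I^2=\ip uu$. We write
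$[x]_A$ for the projection of $x$ onto $[-A,A]$, and $\xi_i$ for independent
random signs. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on
$p$ and $q$. For infinite $p$ or $q$, exponents are read as limits, with
$x^0=1$.

\section{Literature Review}

\paragraph{Double machine learning and structure-agnostic bounds.}
Residual-on-residual regression is due to \citet{robinson1988}.
\citet{chernozhukov2018} analyze its cross-fitted form under moment
conditions, without bounding the nuisances. Lower bounds in terms of the total
errors of supplied fits are given by \citet{balakrishnan2026} and
\citet{jin2025}. In that formulation, \citet{jin2025hard} show that
independent non-Gaussian treatment noise can improve the rate. We make no
independence assumption, and we keep the two kinds of budget separate.

\paragraph{Black-box learning in partial linear models.}
\citet{gu2025} proposed separating approximation error from stochastic error.
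\citet{gu2026taming} showed that DML can then be improved, and \citet{gu2026}
obtained the upper bound \eqref{eq:B} for an arbitrary covariate distribution.
These theorems assume bounded nuisances and noises; \citet[Remark~2.1]{gu2026}
mentions sub-Gaussian conditions as a substitute. The matching lower bound of
\citet{hu2026} is the closest work to ours. We borrow their mixture over
independent code functions, and we bound it by the standard truncated
second-moment method \citep{ingster2003}. From \citet{gu2026} we borrow the
idea of calibrating a correction vector on one subsample against moments
estimated on another.

\paragraph{Heavy-tailed empirical processes.}
With heavy-tailed noise, least squares can converge more slowly than the
critical radius \citep{han2019}. Truncation and median-of-means estimators are
surveyed by \citet{lugosi2019}. Applying a robust mean estimator to each link
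of a generic chain is an idea of \citet{bartl2025}. A Rademacher budget does
not control the chaining functional, so we first split the class by the
theorem of \citet{bednorz2014}.

\section{Model Setup and Structure-Agnostic Minimax Risk}\label{sec:setup}

\paragraph{The partial linear model.}
Fix $p\in[2,\infty]$, $q\in(2,\infty]$ and $\sigma\in(0,1/3]$. The covariate
$X$ has an arbitrary unknown law on a unit cube. We assume \eqref{eq:plm} with
$|\beta|\le3$ and, almost surely,
\begin{equation}\label{eq:noise}
\E[|\eY|^p\mid X,T]^{1/p}\le3,\qquad
\E[|\eT|^q\mid X]^{1/q}\le3,\qquad
\E[\eT^2\mid X]\ge\sigma .
\end{equation}
A regime $\mathsf R\in\{\mathsf B,\mathsf M,\mathsf F\}$ adds the assumption
listed in \eqref{eq:table}. In regimes $\mathsf M$ and $\mathsf F$ we take
$\sigma=1/3$. The model of \citet{hu2026} is regime $\mathsf B$ with
$p=q=\infty$, $\sigma=1/3$ and uniform $X$.

\paragraph{Black-box learner budgets.}
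As in \citet{hu2026}, a learner class $\cG$ consists of functions bounded
by~$3$. Let $\partial\cG=\cG-\cG$. The class has budgets $(a,s)$ for a
function $f$ if
\begin{equation}\label{eq:budget}
\inf_{g\in\cG}\|f-g\|_2\le a,\qquad
\E\sup_{d\in\partial\cG,\ \|d\|_2\le r}\frac1n\sum_{i=1}^n\xi_id(X_i)\le rs
\quad\text{for all }r\ge s .
\end{equation}
Both conditions refer to the true law of $X$, as in \citet{gu2026}. Questions
of measurability are suppressed throughout.

\paragraph{Structure-agnostic minimax risk.}
Let $\mathcal P_{\mathsf R}(\cG_\mu,\cG_\pi)$ be the set of laws in regime
$\mathsf R$ under which $\cG_f$ has budgets $(a_f,s_f)$ for each
$f\in\{\mu,\pi\}$. Since the data may be heavy tailed, our main criterion is a
quantile of the error:
\[
\cQ_{\mathsf R}=\sup_{\cG_\mu,\cG_\pi}\ \inf_{\hat\beta}\
\inf\Bigl\{t\ge0:\sup_{\PP\in\mathcal P_{\mathsf R}(\cG_\mu,\cG_\pi)}
\PP^{\otimes2n}\bigl(|\hat\beta-\beta(\PP)|>t\bigr)\le\tfrac14\Bigr\}.
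\]
The estimator may use the two classes, the budgets and $(p,q,\sigma)$. We
write $\mathcal E_{\mathsf R}$ for the corresponding minimax mean-squared
error, and $\cQ^{\rm unif}_{\mathsf R}$ for the quantile risk when $X$ is known
to be uniform. Our results assume $n\ge3$ and
\begin{equation}\label{eq:A}
s_\mu\wedge s_\pi\ge\rho_n:=\sqrt{\frac{\log n}n},\qquad
\delta_\mu\vee\delta_\pi\le c\sqrt\sigma,\qquad
n\sigma^{q/(q-2)}\ge1/c,
\end{equation}
where $c=c(p,q)>0$ is a small constant. The first condition is the floor used
by \citet{gu2026}. The second replaces the assumption that the budgets are
$o(1)$. The third is necessary up to its constant: \eqref{eq:noise} permits a
treatment that equals $\pm\sigma^{-1/(q-2)}$ with probability
$\sigma^{q/(q-2)}$ and is zero otherwise.

\section{The Sharp Minimax Risk without Boundedness}\label{sec:thms}

We state the lower bound first, then the upper bound, and then combine them.

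\begin{theorem}[Finite-sample minimax lower bound]\label{thm:lower}
Assume \eqref{eq:A}. For each $\mathsf R\in\{\mathsf B,\mathsf M,\mathsf F\}$,
with $\Phi_{\mathsf R}$ as in \eqref{eq:table},
\[
\cQ_{\mathsf R}\gtrsim\Phi_{\mathsf R}
\qquad\text{and}\qquad
\cQ^{\rm unif}_{\mathsf R}\gtrsim\Phi_{\mathsf R}/\log n .
\]
The terms $H_Y$ and $L$ arise already for a binary treatment, and $L$ arises
already for bounded noise.
\end{theorem}

\paragraph{Interpretation and relation to earlier lower bounds.}
The perturbations of \citet{hu2026} are small at every covariate value. Ours
are large on a rare event. A class with stochastic budget $s$ can conceal a
subpopulation of mass $\epsilon\asymp s^2$ on which its nuisance is shifted by
a constant. If the other nuisance has height $K$ there, the resulting bias is
of order $\epsilon K$. The approximation budget $a$ of that other nuisance
requires $K\lesssim a/s$, which corresponds to the DML cross term $as$.
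Boundedness requires $K\lesssim1$, which gives the cap $s^2$. Each new term
comes from a different limit on $K$.

For $H_Y$, the large values of $\mu$ must pass for outcome noise, so
$K\lesssim\epsilon^{-1/p}$.

For $L$, the noise is bounded and cannot imitate a value of height $K$. It can
still carry probability mass to that height one unit at a time, through a
variance that depends on the treatment. This requires $\mu$ to have mass about
$\epsilon K$ at every intermediate level, so $\epsilon K^4\lesssim a_\mu^2$.

For $H_T$, large values of $\pi$ are harmless on their own, because the slope
can be read from moderate treatments. Those must be confounded too, by the
same amount. The experiment pays for this with $a_\mu$, and uses the tail of
$\eT$ to leave $\pi$ unchanged. This is why both budgets of one learner appear
in the same product.

\begin{theorem}[Matching upper bound]\label{thm:upper}
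Assume \eqref{eq:A}. For each $\mathsf R\in\{\mathsf B,\mathsf M,\mathsf F\}$,
we have $\cQ_{\mathsf R}\lesssim\Phi_{\mathsf R}$.
\end{theorem}

The main tool is Lemma~\ref{lem:center}. It centers a variable against a
learner class at a cost governed by the tail of the variable's conditional
mean, and asks only a bounded conditional variance of its noise.

\begin{corollary}\label{cor:sharp}
Under \eqref{eq:A}, in each regime,
\[
\cQ_{\mathsf R}\asymp\Phi_{\mathsf R},\qquad
\Phi_{\mathsf R}/\log n\lesssim\cQ^{\rm unif}_{\mathsf R}\lesssim\Phi_{\mathsf R}.
\]
If also $s_\mu\vee s_\pi\le c\sqrt\sigma/\log n$ and
$n\sigma^{q/(q-2)}\ge(\log n)/c$, then
$\mathcal E_{\mathsf R}\asymp\Phi_{\mathsf R}^2$.
\end{corollary}

\section{Discussion}

The rate \eqref{eq:B} extends to finite-variance outcome noise, and to
treatment noise with any $q>2$ moments, provided the nuisance functions stay
bounded. Weak identification then multiplies the remainder by $1/\sigma$.
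Once the nuisances are unbounded, the two learners play different roles. A
well-specified outcome learner keeps its quadratic remainder. A well-specified
treatment learner loses part of its advantage over DML, and may lose all of it.
When only moment conditions are credible, this favors investing in the outcome
learner.

Some questions remain open. We do not know the exact logarithmic factor for
uniform covariates. We treat vanishing $\sigma$ only for bounded nuisances and
for budgets below $\sqrt\sigma$. Our estimators use the budgets, and we make no
claim about their computational cost.

\appendix
\section{Omitted Proofs in Section~\ref{sec:thms}}\label{app:A}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We reduce the theorem to comparisons between finitely supported laws. A
\emph{latent model of mass} $\epsilon\in[0,1/3]$ is a finitely supported law
of $(Z,T,Y)$ with two properties. First, $Z=(Z_1,Z_2)$ has independent
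components, and $Z_1$ has the law $Q_\epsilon$ that puts mass $\epsilon/2$ at
each of $\pm1$ and the rest at $0$. Second, \eqref{eq:plm}, \eqref{eq:noise},
$|\beta|\le3$ and the assumption of the regime hold with $Z$ in place of $X$.

\begin{lemma}[Concealing a subpopulation]\label{lem:hide}
There is a universal $\kappa\in(0,1)$ for which the following holds with
$\epsilon_f=\kappa s_f^2$. Let $P_0$ and $P_1$ be latent models of masses $0$
and $\epsilon>0$ that give $(T,Y)$ the same law. Suppose that, for each
$f\in\{\mu,\pi\}$,
\begin{itemize}
\item under $P_0$, $\|f\|_2\le a_f$;
\item under $P_1$, either $\|f\|_2\le a_f$, or $\epsilon\le\epsilon_f$ and
$\|f-\theta_fZ_1\|_2\le a_f$ for some $|\theta_f|\le1$.
\end{itemize}
Then $\cQ_{\mathsf R}\ge|\beta(P_0)-\beta(P_1)|/2$. The same is true of
$\cQ_{\mathsf R}^{\rm unif}$ with $\epsilon_f=\kappa s_f^2/\log n$.
\end{lemma}

We prove the bound for $\cQ_{\mathsf R}$. The argument does not use the floor
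on $s_f$. It therefore also applies to $\cQ^{\rm unif}_{\mathsf R}$ with
$s_f/\sqrt{\log n}$ in place of $s_f$, which lowers each term by a factor of at
most $\log n$.

For the parametric term, take uniform $X$ and $\mu=\pi=0$. Let
$T\sim Q_\sigma$, and let $Y=\pm1$ have conditional mean $0$ or $bT$, where
$b=(n\sigma)^{-1/2}/4$. The $\chi^2$ divergence between the two samples is
$(1+\sigma b^2)^{2n}-1\le1/4$. Hence the total variation distance is at most
$1/4$, and $\cQ_{\mathsf R}\ge b/2$.

The remaining terms come from four experiments. In each, $\beta(P_1)=0$, and
$P_1$ is invariant under changing the signs of all variables. In the first
three, $Y=\mu(Z)$ under $P_1$, and we arrange that $\E[Y\mid T]=bT$. Then
$P_0$ is the law of $(T,Y)$ with a constant covariate. It has $\mu=\pi=0$ and
coefficient $b$, and its treatment variance is at least $\sigma$.

\medskip\noindent\textbf{Case I: the term $B/\sigma$, in every regime.}
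Let $\epsilon\le\sigma$ and $\theta_\mu,\theta_\pi\in[0,1/2]$. Given $Z_1=0$,
draw $T\sim Q_\sigma$. Given $Z_1\ne0$, draw $T=\pm1$ with mean
$\theta_\pi Z_1$. Put $Y=\theta_\mu Z_1$. By symmetry $\E[Y\mid T]=bT$, where
\[
b=\frac{\E[TY]}{\E[T^2]}
=\frac{\epsilon\theta_\mu\theta_\pi}{(1-\epsilon)\sigma+\epsilon}
\ge\frac{\epsilon\theta_\mu\theta_\pi}{2\sigma}.
\]
All nuisances and noises are bounded by $2$, and \eqref{eq:noise} holds.
Lemma~\ref{lem:hide} applies if we take $\theta_f=1/2$ when
$\epsilon\le\epsilon_f$, and $\theta_f=\min\{1/2,a_f/\sqrt\epsilon\}$
otherwise. The choices $\epsilon=\sigma$, $\epsilon_\pi$, $\epsilon_\mu$ and
$\epsilon_\mu\wedge\epsilon_\pi$ make $\epsilon\theta_\mu\theta_\pi$ at least a
constant times
\[
a_\mu a_\pi,\qquad \min\{a_\mu s_\pi,s_\pi^2\},\qquad
\min\{a_\pi s_\mu,s_\mu^2\},\qquad (s_\mu\wedge s_\pi)^2,
\]
respectively. For the first choice we used $a_f\le c\sqrt\sigma$.

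\medskip\noindent\textbf{Case II: the term $H_Y$, in regimes $\mathsf M$ and
$\mathsf F$.}
Let $\epsilon=\epsilon_\pi$ and
$K=\min\{a_\mu\epsilon^{-1/2},\epsilon^{-1/p}\}$. Draw $T=\pm1$ with mean
$\pi=Z_1/2$, and put $Y=\mu=KZ_1$. Then $\|\mu\|_2\le a_\mu$ and
$\|\mu\|_p\le1$. Moreover,
\begin{equation}\label{eq:post}
\PP(Z_1=1\mid T=1)=\tfrac34\epsilon,\qquad
\PP(Z_1=-1\mid T=1)=\tfrac14\epsilon .
\end{equation}
Thus $b=\epsilon K/2\le1/2$. Under $P_0$, the conditional $L_p$ norm of the
outcome noise is at most $K\epsilon^{1/p}+b\le3$. Lemma~\ref{lem:hide} gives a
lower bound of order $\epsilon K\asymp H_Y$.

\medskip\noindent\textbf{Case III: the term $H_T$, in regimes $\mathsf M$ and
$\mathsf F$.}
Let $\epsilon=\epsilon_\mu$, $a=a_\mu$ and
\[
K=\tfrac1{10}\min\{a_\pi\epsilon^{-1/2},(a/\epsilon)^{1/q}\},\qquad
b=2\epsilon K\asymp H_T .
\]
If $K<3$, then $H_T\lesssim\min\{a_\pi s_\mu,s_\mu^2\}$ and Case I suffices.
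So assume $K\ge3$, which implies $q<\infty$. For $\ell\in\{K-1,K+1\}$ put
\[
\eta_\ell=\frac{\epsilon(1-b\ell)}{2(1-\epsilon)(a+b\ell)},\qquad
\zeta=\sum_\ell\ell\eta_\ell,\qquad w=\frac{a\zeta}b .
\]
Since $\epsilon K^q\le10^{-q}a$, $a\le1$ and $\ell\le4K/3$, we have
$\epsilon\le1/900$ and $b\ell\le0.03a$. Hence
$2a\eta_\ell/\epsilon\in[0.94,1.01]$. It follows that $w\in[0.47,0.51]$ and
$\zeta\le\sum_\ell\ell^q\eta_\ell\le0.02$.

Let $Z_2$ be a fair sign, and define $P_1$ as follows.
\begin{itemize}
\item If $Z_1\ne0$, then $Y=Z_1$, and $TZ_1$ is uniform on $\{K-1,K+1\}$.
\item If $Z_1=0$, then $Y=aZ_2$. The product $TZ_2$ equals $-\ell$ with
probability $\eta_\ell$, equals $\pm1$ with probability $(w\pm\zeta)/2$, and
is zero otherwise.
\end{itemize}
Then $\pi=KZ_1$, so $\|\pi\|_2\le a_\pi$ and $\|\pi\|_q\le1$. Also
$|\mu|\le1$ and $\|\mu-Z_1\|_2\le a_\mu$. Given $Z$, the treatment noise has
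variance at least $w>1/3$ and $q$th moment at most $1$. By the choice of
$\eta_\ell$ and $w$,
\[
\E[Y\mid T=\ell]
=\frac{\epsilon/2-(1-\epsilon)a\eta_\ell}{\epsilon/2+(1-\epsilon)\eta_\ell}
=b\ell,\qquad
\E[Y\mid T=1]=\frac{a\zeta}w=b .
\]
By symmetry, $\E[Y\mid T]=bT$. Finally, $\E|T|^q\le1$ and $|Y-bT|\le2$, so
$P_0$ satisfies \eqref{eq:noise}. Lemma~\ref{lem:hide} gives the lower bound
$b/2$.

\medskip\noindent\textbf{Case IV: the term $L$, in regime $\mathsf F$.}
Let $\epsilon=\epsilon_\pi$. If $a_\mu^2<5\epsilon$, then
$L\lesssim\min\{a_\mu s_\pi,s_\pi^2\}$ and Case I suffices. Otherwise put
\[
K=\bigl\lfloor\{a_\mu^2/(5\epsilon)\}^{1/4}\bigr\rfloor\ge1,\qquad
b=\epsilon K/2\asymp a_\mu^{1/2}s_\pi^{3/2}.
\]
Define weights on the integers by $w_0(y)=4b$ for $1\le|y|\le K$,
$w_0(0)=1-\epsilon-8bK$, and $w_0(y)=0$ for $|y|>K$. Since $a_\mu\le c$, we
have $w_0(0)\ge4b$. Then
$w=w_0+\frac\epsilon2(\ind_{\{K\}}+\ind_{\{-K\}})$ is a symmetric probability
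mass function. In both models $T=\pm1$ is a fair sign and $\mu$ has law $w$,
so that
\[
\|\mu\|_2^2\le8bK^3+\epsilon K^2\le5\epsilon K^4\le a_\mu^2 .
\]

Under $P_1$, let $\pi=Z_1/2$. If $Z_1\ne0$, put $Y=\mu=KZ_1$. If $Z_1=0$, put
$\mu=Z_2\sim w_0/(1-\epsilon)$, and let $Y-\mu$ equal $-1,0,1$ with
probabilities $\frac14,\frac12,\frac14$, independently of $(Z_2,T)$. By
\eqref{eq:post},
\begin{equation}\label{eq:ladder}
P_1(Y=y\mid T=1)=w(y)+\frac{w_0(y-1)-2w_0(y)+w_0(y+1)}4
+\frac\epsilon4\bigl(\ind\{y=K\}-\ind\{y=-K\}\bigr).
\end{equation}

Under $P_0$, let $\mu=Z_2\sim w$ be independent of $T$, so that $\pi=0$. Let
$F$ be the distribution function of $w$. For $|y|\le K$ define
\[
r_y^+=\frac{w_0(y)}4+bF(y)-\frac\epsilon4(y+K),\qquad
r_y^-=\frac{w_0(y)}4+bF(y-1)-\frac\epsilon4(y+K),
\]
and set $r_y^\pm=0$ otherwise. Both $bF$ and $\epsilon(y+K)/4$ lie in $[0,b]$,
and $b\le w_0(y)/4$. Hence $0\le r^\pm_y\le w(y)/2$. Given $T=1$ and $\mu=y$,
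let $Y=y\pm1$ with probability $r^\pm_y/w(y)$, and $Y=y$ otherwise. Given
$T=-1$, use the reflected law of $(\mu,Y)$. Since $r_y^+-r_y^-=bw(y)$, we have
$\E[Y\mid Z,T]=bT+\mu$, with noise bounded by $2$.

Given $T=1$, the net mass moved from $y$ to $y+1$ is
\[
r_y^+-r_{y+1}^-=\frac{w_0(y)-w_0(y+1)}4+\frac\epsilon4\ind\{-K\le y<K\}
\qquad(y\in\mathbb Z).
\]
At $y=K$ this identity uses $b=\epsilon K/2$. Therefore
\[
P_0(Y=y\mid T=1)=w(y)+(r^+_{y-1}-r^-_y)-(r^+_y-r^-_{y+1})
\]
equals \eqref{eq:ladder}. The case $T=-1$ follows by reflection. The two models
give $(T,Y)$ the same law, and Lemma~\ref{lem:hide} yields
$\cQ_{\mathsf F}\ge b/2\gtrsim L$.

Taking the largest of the applicable bounds proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $a_\mu,a_\pi\ge1/n$, since raising them to this level changes
$\Phi_{\mathsf R}$ by at most a constant factor. Split the sample into a
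bounded number of folds, each of size $m\le n$ with $m\asymp n$. Every step
uses fresh folds and is analyzed conditionally on the earlier ones.

``With high probability'' will mean with probability at least $1-\eta$. The
constant $\eta$ is chosen so that the boundedly many such events hold together
with probability at least $3/4$. Other constants may depend on $\eta$, and the
constant $c$ in \eqref{eq:A} is chosen last. Bounds on a single empirical
average are meant in this sense, and follow from Markov's or Chebyshev's
inequality. Write $\tau=\E\eT^2\in[\sigma,9]$.

For $s\ge\rho_n$, call a class $\cD$ of functions \emph{$s$-regular} if it is
bounded by a constant and
\[
\E\sup_{d\in\cD,\ \|d\|_2\le r}|\ip\xi d|\lesssim rs\qquad\text{for all }r\ge s .
\]
Two lemmas contain all the empirical process theory that we need.

\begin{lemma}[Preliminary fits]\label{lem:pilot}
From two folds one can construct functions $\hat\pi,\hat h$ bounded by $12$,
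and $s_f$-regular classes $\cD_f$, such that with high probability the errors
$e_\pi=\pi-\hat\pi$ and $e_\mu=\mu+\beta\hat\pi-\hat h$ satisfy
\[
e_f=d_f+v_f,\qquad d_f\in\cD_f,\qquad
\|d_f\|_2\lesssim\delta_f,\qquad\|v_f\|_2\lesssim a_f .
\]
Moreover, for $S=T-\hat\pi(X)$ and some $A_0\asymp\sigma^{-1/(q-2)}$, on a
fresh fold $I$ we have
$\sqrt\tau\lesssim\|[S]_{A_0}\|_I\le\|S\|_I\lesssim\sqrt\tau$ with high
probability.
\end{lemma}

\begin{lemma}[Centering]\label{lem:center}
Let $\cD$ be $s$-regular. Let $U$ and $V$ have conditional variances given $X$
bounded by a constant, and let $U$ be observed. Suppose that $u=\E[U\mid X]$
satisfies $\|u\|_2\le\Delta$ and
\begin{equation}\label{eq:tail}
\E\bigl[|u|\ind\{|u|>\lambda\}\bigr]\lesssim\lambda s^2
\end{equation}
for known $\Delta$ and $\lambda\ge1$. Suppose that $\E[V\mid X]=d_0+v$ with
$d_0\in\cD$, $\|d_0\|_2\lesssim s$ and $\|v\|_2\lesssim a$. From one fold and
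the covariates of another fold $I$, without using $V$, one can compute
$\hat u\in\mathbb R^I$ such that with high probability
\[
\|\hat u\|_I\lesssim\Delta,\qquad
|\ip{u-\hat u}V|\lesssim\Delta(a+n^{-1/2})+\lambda s^2 .
\]
\end{lemma}

If $u=u_0+v_0$ and $\lambda\ge2\|u_0\|_\infty$, the left side of
\eqref{eq:tail} is at most $4\|v_0\|_2^2/\lambda$. So, when $u_0$ is bounded
by a constant, \eqref{eq:tail} holds with
\begin{equation}\label{eq:lambda}
\lambda\asymp1+\|v_0\|_2/s .
\end{equation}

Put $W=Y-\hat h(X)$. Then
\[
S=\eT+e_\pi,\qquad W=\beta S+e_\mu+\eY .
\]
The DML estimator $\ip SW/\|S\|_I^2$ has error
\begin{equation}\label{eq:dml}
\frac{|\ip S\eY+\ip\eT{e_\mu}+\ip{e_\pi}{e_\mu}|}{\|S\|_I^2}
\lesssim\frac1{\sqrt{n\sigma}}+\frac{\delta_\mu\delta_\pi}\sigma .
\end{equation}
We also use the implication
\begin{equation}\label{eq:order}
\delta_\mu\le\delta_\pi\quad\Longrightarrow\quad
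a_\mu\delta_\pi+s_\mu^2\lesssim B
\end{equation}
and its mirror image. To check it, note that $s_\mu\le2(a_\pi\vee s_\pi)$ gives
$s_\mu^2\le4B$. The product $a_\mu s_\pi$ is a term of $B$ if $a_\mu\le s_\pi$.
Otherwise $a_\mu s_\pi\le(a_\pi+s_\pi)s_\pi\le a_\mu a_\pi+s_\pi^2\le B$.

\medskip\noindent\textbf{Case I: $\delta_\mu\le\delta_\pi$.}
If $a_\mu\ge s_\mu$, then \eqref{eq:dml} and \eqref{eq:order} suffice. So
assume $a_\mu<s_\mu$. For some $A\in[A_0,\infty]$, apply
Lemma~\ref{lem:center} with $\cD_\mu$, $U=[S]_A$ and $V=e_\mu+\eY$. Set
\[
\hat\beta=\frac{\ip{U-\hat u}W}{\ip{U-\hat u}S},\qquad\text{so that}\qquad
\hat\beta-\beta=\frac{\ip{U-u}V+\ip{u-\hat u}V}{\ip{U-\hat u}S}.
\]
The denominator is at least $\|[S]_{A_0}\|_I^2-\|\hat u\|_I\|S\|_I$. This is
$\gtrsim\tau$ provided $\Delta/\sqrt\tau$ is below a small constant.

Clipping is $1$-Lipschitz, so ${\rm Var}(U\mid X)\le\E[\eT^2\mid X]$. Since $U$
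is a function of $(X,T)$, the product $(U-u)V$ has mean zero and variance
$\lesssim\tau+\delta_\mu^2\lesssim\tau$. Hence
\[
|\hat\beta-\beta|\lesssim(n\sigma)^{-1/2}+(\Delta a_\mu+\lambda s_\mu^2)/\sigma .
\]

First take $A=\infty$, so that $u=e_\pi$ and $\Delta\asymp\delta_\pi$. In
regime $\mathsf B$ a constant $\lambda$ is admissible, and \eqref{eq:order}
gives $\Phi_{\mathsf B}$. In the other regimes, \eqref{eq:lambda} gives the
bound $n^{-1/2}+B+a_\pi s_\mu$.

In those regimes we can instead take $A=C+(a_\mu/s_\mu^2)^{1/q}$, for a large
constant $C$, and $\lambda=A$. Here
\[
|u|\le|e_\pi|+\bigl|\E\bigl[[\eT]_A\mid X\bigr]\bigr|\lesssim|e_\pi|+A^{1-q},
\]
so we may take $\Delta\asymp\delta_\pi+A^{1-q}$, which is small enough. Since
$a_\mu A^{1-q}\le As_\mu^2$, this gives the bound
$n^{-1/2}+B+a_\mu^{1/q}s_\mu^{2-2/q}$. The better of the two choices has error
$\lesssim n^{-1/2}+B+H_T$.

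\medskip\noindent\textbf{Case II: $\delta_\pi<\delta_\mu$, without clipping.}
As before, we may assume $a_\pi<s_\pi$. Apply Lemma~\ref{lem:center} with
$\cD_\pi$, $U=W$ and $V=S$. Then $u=\beta e_\pi+e_\mu$ and
$\Delta\asymp\delta_\mu$. The estimator $\hat\beta=\ip{W-\hat u}S/\|S\|_I^2$
satisfies
\[
\|S\|_I^2(\hat\beta-\beta)=\ip\eY S-\beta\ip{e_\pi}S+\ip{u-\hat u}S .
\]
We have $|\ip{e_\pi}S|\lesssim\delta_\pi^2+\delta_\pi n^{-1/2}\lesssim s_\pi^2$.
Using \eqref{eq:order},
\[
|\hat\beta-\beta|\lesssim(n\sigma)^{-1/2}+(B+\lambda s_\pi^2)/\sigma .
\]
In regime $\mathsf B$ a constant $\lambda$ is admissible, which settles that
regime. In general \eqref{eq:lambda} allows $\lambda\asymp1+a_\mu/s_\pi$, and
the error is $\lesssim n^{-1/2}+B+a_\mu s_\pi$.

In regime $\mathsf M$ we may also take $\lambda\asymp s_\pi^{-2/p}$. Indeed,
$|u|\ind\{|u|>\lambda\}$ is at most twice the sum of
$|z|\ind\{|z|>\lambda/2\}$ over $z\in\{e_\mu,\beta e_\pi\}$. The first
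expectation is $\lesssim\lambda^{1-p}\le\lambda s_\pi^2$ because
$\|e_\mu\|_p\lesssim1$. The second is $\lesssim a_\pi^2$. The better choice of
$\lambda$ gives $n^{-1/2}+B+H_Y$, which settles regime $\mathsf M$.

\medskip\noindent\textbf{Case III: $\delta_\pi<\delta_\mu$ and $a_\pi<s_\pi$,
with smooth clipping.}
In regime $\mathsf F$, it remains to attain the error
\[
R:=n^{-1/2}+B+A s_\pi^2,\qquad A=C+s_\pi^{-2/p}+(a_\mu/s_\pi)^{1/2},
\]
where $C$ is a large constant. The smaller of $R$ and the bound from Case II
is then $\lesssim\Phi_{\mathsf F}$. We record that
\begin{equation}\label{eq:Afacts}
As_\pi\lesssim1,\qquad
A^{1-p}+(a_\mu^2+s_\pi^2)A^{-3}\lesssim As_\pi^2,\qquad R\lesssim s_\pi .
\end{equation}
Choose a $C^2$ function $\psi$ with $\psi(y)=y$ on $[-A,A]$, $|\psi|\le2A$,
$0\le\psi'\le1$ and $|\psi''|\lesssim1/A$. Put $\chi(y)=y-\psi(y)$.

Suppose that we have an estimate $b$ whose error $t=\beta-b$ satisfies
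$|t|\lesssim s_\pi$. By \eqref{eq:dml}, DML supplies one. Write
$W-bS=e+\eY+t\eT$, where $e=e_\mu+te_\pi$. The function $e$ is a bounded
function plus one of norm $\lesssim a_\mu+s_\pi$. Therefore
\begin{equation}\label{eq:etail}
\PP(|e|>A/3)\lesssim(a_\mu^2+s_\pi^2)/A^2 .
\end{equation}
Apply Lemma~\ref{lem:center} with $\cD_\pi$, $U=\psi(W-bS)$, $V=S$ and
$\lambda=2A$. Since $|u|\lesssim|e|+|t|+A^{1-p}$, we may take
$\Delta\asymp\delta_\mu+A^{1-p}$. This gives $|\ip{u-\hat u}S|\lesssim R$.

Next, $|\ip{U-u}{e_\pi}|\lesssim n^{-1/2}$, because the summands are centered
given $X$. To treat $\ip{U-u}\eT$, write $U-u=t\eT-G_1+G_2+G_3$, where
\[
G_1=\chi(e+\eY+t\eT)-\chi(e+\eY),\qquad
G_2=\psi(e+\eY)-\psi(e),\qquad G_3=\psi(e)-u .
\]
The variable $G_3$ is a function of $X$ bounded by a constant, so
$|\ip{G_3}\eT|\lesssim n^{-1/2}$.

Since $|G_2|\le|\eY|$, the product $G_2\eT$ has bounded variance. If
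$|e|\le A/3$, then $|\E[G_2\mid X,T]|\lesssim A^{1-p}$ by \eqref{eq:noise}. For
every $e$, Taylor's formula and $\E[\eY\mid X,T]=0$ give
$|\E[G_2\mid X,T]|\lesssim1/A$. By \eqref{eq:Afacts} and \eqref{eq:etail},
\[
|\ip{G_2}\eT|\lesssim n^{-1/2}+A^{1-p}+(a_\mu^2+s_\pi^2)A^{-3}\lesssim R .
\]

Finally, $|G_1|\le|t\eT|$, and $G_1=0$ unless one of $|e|$, $|\eY|$, $|t\eT|$
exceeds $A/3$. With $\bar q=q\wedge3$, this gives
\[
\E|G_1\eT|\lesssim|t|\bigl\{\PP(|e|>A/3)+A^{-p}+|t|^{\bar q-2}\bigr\}
\lesssim R+|t|^{\bar q-1},
\]
where we used $|t|\lesssim1/A$. Also
$\bigl|\|\eT\|_I^2-\|S\|_I^2\bigr|\lesssim s_\pi^2$. Altogether, the update
$b'=b+\ip{U-\hat u}S/\|S\|_I^2$ satisfies
\[
|b'-\beta|\lesssim R+|b-\beta|^{\bar q-1}\lesssim s_\pi .
\]
Repeat the update $J$ times on fresh folds, where $(\bar q-1)^J\ge2$. The final
error is $\lesssim R+s_\pi^2\lesssim R$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
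The quantile statements follow from the two theorems, and
$\mathcal E_{\mathsf R}\ge\cQ_{\mathsf R}^2/4$ by Markov's inequality.

For the upper bound on $\mathcal E_{\mathsf R}$, let
$J\le J_*=\lceil8\log n\rceil$ and form $J$ blocks of size $2n'$, where
$n'=\lfloor n/J\rfloor$. Unnormalized Rademacher averages increase with the
sample size, so on each block the budgets $(a_f,s_fn/n')$ are valid. After
decreasing $c$, Theorem~\ref{thm:upper} applies to each block, with error at
most $CJ^2\Phi_{\mathsf R}$. The interval of this radius around the median of
the $J$ estimates misses $\beta$ with probability at most $e^{-J/8}$.

Take the least $j$ for which the intervals with $j\le J\le J_*$ have a common
point, and output such a point, clipped to $[-3,3]$. For every $j\le J_*$, the
error exceeds $2Cj^2\Phi_{\mathsf R}$ with probability $\lesssim e^{-j/8}$.
Summing over $j$ bounds the mean-squared error by a constant times
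$\Phi_{\mathsf R}^2+1/n$.
\end{proof}

\section{Omitted Proofs in Appendix~\ref{app:A}}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Put $N=2n$. Replacing $Z_2$ by a pair of independent variables, one for each
model, we may assume that it has the same law under $P_0$ and $P_1$. Let
$\gamma=\epsilon^2$ for unrestricted covariates, and $\gamma=\epsilon$ for
uniform covariates.

The covariate is a finite array $X=(x_1,\dots,x_M;x'_1,\dots,x'_{M'})$ with
independent entries. Each $x_l'$ has the law of $Z_2$. For $j\le M$ and
$l\le M'$, define two kinds of law.
\begin{itemize}
\item Under $\PP_{0,l}$, every $x_k$ has law $Q_\gamma$, and $(T,Y)$ is drawn
from $P_0(\cdot\mid Z_2=x_l')$.
\item Under $\PP_{j,l}$, the entry $x_j$ has law $Q_\epsilon$, the other $x_k$
have law $Q_\gamma$, and $(T,Y)$ is drawn from $P_1(\cdot\mid Z=(x_j,x_l'))$.
\end{itemize}
Identify the values of $X$ with the cells of a partition of the cube whose
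volumes are their probabilities under $\PP_{0,l}$, and let $X$ be uniform
within cells. If $\gamma=\epsilon$, then $X$ is uniform under all these laws.

For each $f$, take $\cG_f=\{0\}$ if $\|f\|_2\le a_f$ under $P_1$. Otherwise
take $\cG_f=\{0,\theta_fx_1,\dots,\theta_fx_M\}$. Every law then lies in the
regime and meets the approximation budgets.

\medskip\noindent\emph{Step 1: the mixtures are close.}
For $0\le j\le M$, obtain $\bar\PP_j$ from $\PP_{j,l}$ by replacing $x'$ with
an independent copy. This law does not depend on $l$. Under
$\bar\PP_j^{\otimes N}$, and given everything except $x'$, the likelihood
ratios $d\PP_{j,l}^{\otimes N}/d\bar\PP_j^{\otimes N}$ are i.i.d.\ in $l$. They
have mean one and a bound that does not depend on $M'$. So the total variation
distance between $M'^{-1}\sum_l\PP_{j,l}^{\otimes N}$ and
$\bar\PP_j^{\otimes N}$ tends to zero as $M'\to\infty$.

It remains to compare $\bar\PP_0^{\otimes N}$ with
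$M^{-1}\sum_{j\ge1}\bar\PP_j^{\otimes N}$. All these laws give $(T,Y)$ the same
distribution. If $N\epsilon\le1/10$, take $M=1$. Coupling the pairs
$(T_i,Y_i)$ bounds the distance by $N(\epsilon+\gamma)\le1/5$.

Otherwise consider the likelihood ratios
\[
\Lambda_j=\prod_{i=1}^N\frac{P_1(Z_1=x_{ij}\mid T_i,Y_i)}{Q_\gamma(x_{ij})}.
\]
Under $\bar\PP_0^{\otimes N}$ they are i.i.d.\ with mean one, given
$(T_i,Y_i)_{i\le N}$. Truncating them at a level $\Theta$ gives
\[
\frac12\E\Bigl|\frac1M\sum_j\Lambda_j-1\Bigr|
\le\frac12\sqrt{\frac\Theta M}+\bar\PP_1^{\otimes N}(\Lambda_1>\Theta).
\]
Under $\bar\PP_1^{\otimes N}$, with probability at least $9/10$, at most
$10N\epsilon$ of the $x_{i1}$ are nonzero. On that event
$\Lambda_1\le\Theta:=(2/\gamma)^{10N\epsilon}e^{2N\gamma}$. With
$M=\lceil25\Theta\rceil$, the distance is again at most $1/5$. In both cases
\begin{equation}\label{eq:M}
\log M\lesssim n\epsilon\min\{\log(1/\epsilon),\log n\}.
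\end{equation}

For large $M'$, the two full mixtures are within $1/4$ in total variation.
Every estimator therefore errs by at least $|\beta(P_0)-\beta(P_1)|/2$ with
probability at least $3/8$ under one of the laws.

\medskip\noindent\emph{Step 2: the stochastic budgets hold.}
Under any of the laws, at most one entry $x_j$ has law $Q_\epsilon$, and the
others have law $Q_\gamma$. By the binomial moment generating function, for
every $t>0$ the Rademacher average of all of $\partial\cG_f$ is at most
\[
\frac2n\E\max_j\sum_{i\le n}|x_{ij}|
\le2\epsilon+\frac{2(\log M+n\gamma e^t)}{nt}.
\]
If $\gamma=\epsilon^2$, take $t=\log(1/\epsilon)$; by \eqref{eq:M} the bound is
$\lesssim\epsilon$. If $\gamma=\epsilon$, take $t=1$; the bound is
$\lesssim\epsilon\log n$. A nontrivial class is used only when
$\epsilon\le\epsilon_f$. For small $\kappa$ the bound is then at most $s_f^2$,
which gives \eqref{eq:budget}.
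\end{proof}

The other two lemmas rest on the following uniform estimate.

\begin{lemma}[Robust linear forms]\label{lem:forms}
Let $\cD$ be $s$-regular, and put $\omega(r)=s^2+s^{1/2}r^{3/2}$. Let $U$ have
bounded conditional variance, and let $u=\E[U\mid X]$ satisfy \eqref{eq:tail}.
There is a map $\hat\ell:\cD\to\mathbb R$, computed from a fold $I$, such that
with high probability, for all $d\in\cD$,
\begin{itemize}
\item[(i)] $\|d\|_I+s\asymp\|d\|_2+s$;
\item[(ii)] $|\ip ud-\E[ud]|\lesssim\lambda\,\omega(\|d\|_2)$;
\item[(iii)] $|\hat\ell(d)-\ip ud|\lesssim\lambda\,\omega(\|d\|_I)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u_0=u\ind\{|u|\le\lambda\}$. Over the ball $\{\|d\|_2\le2^js\}$, consider
\[
\sup_d\bigl|\|d\|_I^2-\|d\|_2^2\bigr|,\qquad
\lambda^{-1}\sup_d|\ip{u_0}d-\E[u_0d]|,\qquad
\E_\xi\sup_d|\ip\xi d| .
\]
By symmetrization and contraction, each has expectation $\lesssim2^js^2$. By
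Markov's inequality and $\sum_j2^{-j/2}<\infty$, with high probability all
three are $\lesssim2^{3j/2}s^2$ for every $j\ge0$.

The first bound gives (i), because $\omega(r)$ grows more slowly than $r^2$.
Let $O=\{i\in I:|u(X_i)|>\lambda\}$. By \eqref{eq:tail}, with high probability
\begin{equation}\label{eq:O}
\sum_{i\in O}|u(X_i)|\lesssim m\lambda s^2,\qquad|O|\le k:=Cms^2,
\end{equation}
where we may take $k\ge\log n$. Together with the second bound and
\eqref{eq:tail}, this gives (ii).

For (iii), condition on covariates for which these events hold. Fix a radius
$r\in\{s,2s,4s,\dots\}$, and let $D\subset\mathbb R^I$ be the set of
evaluation vectors of the $d\in\cD$ with $\|d\|_I\le r$. By (i) and the third
bound,
\[
\mathfrak b:=\E_\xi\sup_{d\in D}\sum_i\xi_id_i\lesssim m\omega(r).
\]
We use two published results.
\begin{itemize}
\item By \citet[Theorem~1.1]{bednorz2014}, each $d\in D$ can be written as
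$d'+d''$ so that $|d'|_1\lesssim\mathfrak b$ and the set $D''$ of second
components has Gaussian width $\lesssim\mathfrak b$.
\item By the majorizing measure theorem \citep[Theorem~2.4.1]{talagrand2014},
there are then sets $D_j\subset D''$ with $|D_j|\le2^{2^j}$ and maps
$\Pi_j:D''\to D_j$ such that
$\sum_j2^{j/2}|d''-\Pi_jd''|_2\lesssim\mathfrak b$ for all $d''$.
\end{itemize}
Choose $j_0$ with $k\le2^{j_0}<2k$. For each element of $D_{j_0}$, fix a
member of $D$ having it as second component. Thus
$\Pi_{j_0}d''=\tilde d-\tilde d'$ for some $\tilde d\in D$. Put
$z_{j_0}=\tilde d$, and $z_j=\Pi_jd''-\Pi_{j-1}d''$ for $j>j_0$. Then
\begin{equation}\label{eq:chain}
d=(d'-\tilde d')+\sum_{j\ge j_0}z_j,\qquad
\sum_{j\ge j_0}2^{j/2}|z_j|_2\lesssim\mathfrak b+r\sqrt{km}\lesssim m\omega(r),
\end{equation}
and $z_j$ takes at most $2^{2^{j+1}}$ values. Define
\[
\hat\ell(d)=\frac1m\sum_{j\ge j_0}\sum_{i\in I}[z_{ji}U_i]_{\theta_j},
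\qquad\theta_j=\lambda2^{-j/2}|z_j|_2 .
\]

For $i\notin O$ we have $\E[U_i^2\mid X_i]\lesssim\lambda^2$. Fix a value of
$z_j$. The inner sum differs from $\sum_{i\notin O}z_{ji}u(X_i)$ in three ways.
\begin{itemize}
\item The indices in $O$ contribute at most
$k\theta_j\le\lambda2^{j/2}|z_j|_2$.
\item The clipping bias outside $O$ is
$\lesssim\lambda^2|z_j|_2^2/\theta_j=\lambda2^{j/2}|z_j|_2$.
\item By Bernstein's inequality, the fluctuation outside $O$ is
$\lesssim\lambda2^{j/2}|z_j|_2$, except with probability $2\exp(-2^{j+2})$.
\end{itemize}
A union bound over all $j\ge j_0$ and all values of $z_j$ leaves a failure
probability of at most $e^{-k}\le1/n$.

The part $d'-\tilde d'$, which $\hat\ell$ ignores, contributes
$\lesssim\lambda\mathfrak b$ to $\sum_{i\notin O}d_iu(X_i)$. By \eqref{eq:O}
and \eqref{eq:chain}, $|\hat\ell(d)-\ip ud|\lesssim\lambda\omega(r)$ on $D$.
Finally, use for each $d$ the smallest radius $r\ge\|d\|_I$, and take a union
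bound over the $O(\log n)$ radii needed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
We first list some regular classes. Let $\cG$ have stochastic budget
$s\ge\rho_n$. The class $\partial\cG$ is $s$-regular by \eqref{eq:budget},
because $m\asymp n$ and $m\le n$. A bounded class with $n^{O(1)}$ members is
$s$-regular by Bernstein's inequality. A union of $O(n)$ bounded translates of
$\cG$ is also $s$-regular. To see this, pick one member of norm at most $r$ in
each translate that has one. Every member of norm at most $r$ differs from a
picked member by an element of $\partial\cG$ of norm at most $2r$. Finally,
regularity persists when $s$ is increased.

\medskip\noindent\emph{Step 1: regression with finite variance.}
Suppose that $U$ has bounded conditional variance and that $u=\E[U\mid X]$
satisfies $\|u-g^*\|_2\lesssim\delta$, where $g^*\in\cG$ and $\delta\ge s$.
Apply Lemma~\ref{lem:forms} to $\partial\cG$ with $\delta$ in place of $s$. By
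\eqref{eq:lambda}, a constant $\lambda$ is admissible. Since
$\|u-g^*\|_I\lesssim\delta$, with high probability $g=g^*$ satisfies
\[
|\hat\ell(d)-\ip gd|\le C\omega(\|d\|_I)\qquad\text{for all }d\in\partial\cG .
\]
Let $\hat g\in\cG$ be any solution of these constraints, or an arbitrary
member if there is none. Taking $d=g^*-\hat g$ gives
$\|d\|_I^2\le2C\omega(\|d\|_I)$. So $\|d\|_I\lesssim\delta$, and
$\|\hat g-g^*\|_2\lesssim\delta$ by (i).

Choose $g_f^*\in\cG_f$ with $\|f-g_f^*\|_2\le2a_f$. On the first fold, apply
this procedure to $U=T$, with $\cG_\pi$ and $\delta_\pi$, to obtain $\hat\pi$.
The claim about $e_\pi$ then holds with $\cD_\pi=\cG_\pi-\hat\pi$.

\medskip\noindent\emph{Step 2: the treatment variation is visible.}
By \eqref{eq:noise}, a suitable $A_0\asymp\sigma^{-1/(q-2)}$ gives
$\E\bigl([\eT]_{A_0}^2\bigr)\ge\tau/2$. The variance of $[\eT]_{A_0}^2$ is at
most $A_0^2\tau$. Hence $\|[\eT]_{A_0}\|_I^2\ge\tau/4$, except with probability
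$\lesssim A_0^2/(n\sigma)\lesssim c$. Also $\|\eT\|_I\lesssim\sqrt\tau$ and
$\|e_\pi\|_I\lesssim c\sqrt\tau$. The bounds on $S=\eT+e_\pi$ follow.

\medskip\noindent\emph{Step 3: the outcome fit.}
Let $\mathbb B=n^{-1}\mathbb Z\cap[-3,3]$, and let $b^*\in\mathbb B$ be nearest
to $\beta$. On the first fold, for each $b\in\mathbb B$, apply Step 1 to
$Y-bT$ with $\cG_\mu$ and $\delta_\mu$. Call the result $\hat g_b$, and put
$h_b=\hat g_b+b\hat\pi$. Step 1 is valid for $b=b^*$, so
$\|h_{b^*}-\mu-\beta\hat\pi\|_2\lesssim\delta_\mu$.

We select among the $h_b$ on the second fold $I$. Put
\[
W_b=Y-bS-h_b,\qquad
u_b=\E[W_b\mid X]=(\beta-b)e_\pi+\mu+\beta\hat\pi-h_b .
\]
A median-of-means estimator with $O(\log n)$ blocks has error $\lesssim\rho_n$
times the standard deviation, except with probability $n^{-3}$
\citep[Theorem~2]{lugosi2019}. Apply it to $W_b(h_{b'}-h_b)$ for every pair
$b,b'$. With high probability, all the resulting estimates $M(b,b')$ satisfy
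\[
\bigl|M(b,b')-\E[u_b(h_{b'}-h_b)]\bigr|
\lesssim\delta_\mu\bigl(\|h_{b'}-h_b\|_2+\|u_b\|_2\bigr).
\]
Lemma~\ref{lem:forms}(i), with $s=\delta_\mu$, applies to the finite class of
differences $h_{b'}-h_b$. Choose any $b\in\mathbb B$ such that
\begin{equation}\label{eq:select}
M(b,b')\le C\delta_\mu(\|h_{b'}-h_b\|_I+\delta_\mu)\ \text{ for all }b',
\qquad|\ip S{W_b}|\le C\delta_\mu\|S\|_I .
\end{equation}
The value $b^*$ qualifies, because $\|u_{b^*}\|_2\lesssim\delta_\mu$,
$\|h_{b^*}-\mu-\beta\hat\pi\|_I\lesssim\delta_\mu$ and
$|\ip S\eY|\lesssim n^{-1/2}\|S\|_I$.

For the chosen $b$, put $r=\|h_{b^*}-h_b\|_2$ and
$x=\delta_\mu+|\beta-b|\delta_\pi$. Then
$\|u_b-(h_{b^*}-h_b)\|_2\lesssim x$. The first constraint in
\eqref{eq:select}, with $b'=b^*$, gives $r^2\lesssim rx+x^2$. So
$r\lesssim x$. The second constraint and the Cauchy--Schwarz inequality then
give
\[
|\beta-b|\,\|S\|_I\lesssim\delta_\mu+r\lesssim\delta_\mu+|\beta-b|\delta_\pi .
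\]
Since $\|S\|_I\gtrsim\sqrt\sigma\ge\delta_\pi/c$, the last term can be absorbed
on the left. Hence $x\lesssim\delta_\mu$, and so $r\lesssim\delta_\mu$.

The claim about $e_\mu$ now holds with $\hat h=h_b$,
$\cD_\mu=\cG_\mu+\mathbb B\hat\pi-\hat h$ and
$d_\mu=g_\mu^*+b^*\hat\pi-\hat h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
Compute $\hat\ell$ from Lemma~\ref{lem:forms} on the first fold $I'$, and put
$\cD_0=\{d\in\cD:\|d\|_{I'}\le Cs\}$. By (i), for large $C$ this class contains
$d_0$, and all its members have $L_2$ norm $\lesssim s$. Apply (iii) on $I'$,
and (ii) on both $I'$ and $I$. With high probability, the vector
$z=(u(X_i))_{i\in I}$ then satisfies
\[
\|z\|_I\le C'\Delta,\qquad
|\ip zd-\hat\ell(d)|\le C'\lambda s^2\quad\text{for all }d\in\cD_0 .
\]
Let $\hat u$ be any solution of these constraints, and zero if there is none.
Then $|\ip{u-\hat u}{d_0}|\le2C'\lambda s^2$. The Cauchy--Schwarz inequality
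gives $|\ip{u-\hat u}v|\lesssim\Delta a$. Finally, $\hat u$ depends on the fold
$I$ only through its covariates. Conditioning on them and on $I'$, Chebyshev's
inequality gives $|\ip{u-\hat u}{V-\E[V\mid X]}|\lesssim\Delta n^{-1/2}$.
Adding the three bounds proves the lemma.
\end{proof}

\end{document}
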